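# Schedulers for Typical Weakly Acyclic Games with Many Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apt and Simon used schedulers to divide the finite weakly acyclic games into nine classes. We determine the limiting density of each class among the generic weakly acyclic games in which $n$ players have $k$ strategies each, where $k$ is fixed and $n\to\infty$. For $k=2$ almost every such game respects a set-based scheduler, but no local one. For $k\ge3$ almost none respects a set-based scheduler, but almost all respect a scheduler that is told how many better responses each player has. In both cases the scheduler, chosen for the game, can lead the players from every non-equilibrium joint strategy to any prescribed Nash equilibrium in at most $n+o(n)$ steps. Finally, for $k\ge3$ we supply a set-based scheduler with a random fingerprint of the joint strategy and show that the required length has a sharp threshold at $3n\log_2\frac{1+(k-1)^{4/3}}{k}$ bits.

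## 1 Introduction

### 1.1 Background

A game has the finite improvement property (FIP) of [MS96] if unilateral improvements always end in a pure Nash equilibrium. It is weakly acyclic [You93, Mil96] if, from every starting point, some sequence of improvements does. Apt and Simon [AS15] studied the range between these properties by means of *schedulers*. A scheduler names the player who moves next and leaves the choice of the better response to that player. A *state-based* scheduler sees the current joint strategy, a *set-based* one sees only which players can improve, and a *local* one follows a fixed priority order. Their examples show that the resulting nine classes differ. A related framework of priority rules is developed in [Mil26].

Another line of work concerns games drawn at random. Best response dynamics with a randomly chosen player were analysed for two strategies per player in [ACSZ21, CNZ24]. In contrast, [H+23] showed that a fixed cyclic order of play almost never leads to an equilibrium of a large game.

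The closest results are due to Johnston, Savery, Scott and Tarbush [JSST23, JSST26]. They proved that almost every generic many-player game with a pure Nash equilibrium is *connected*: every non-equilibrium joint strategy has a best response path to every equilibrium. They also proved that almost every such game has a best response cycle. In the terms of [AS15], a typical weakly acyclic game thus needs a scheduler, and a state-based one suffices. These results leave open the four classes defined by local and set-based schedulers.

### 1.2 Our work

We ask how much a scheduler has to see in a typical weakly acyclic game. Throughout, games are generic, each of the $n$ players has $k$ strategies, $k$ is fixed and $n\to\infty$. As in [AS15], the scheduler may be designed for the game.

The answer depends on $k$. With two strategies it almost always suffices to see which players can improve. With three or more it almost never does. A priority order almost never suffices for any $k$.

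These facts are part of a dichotomy. Suppose that each player reports how many better responses he has. Then almost every game with an equilibrium respects a scheduler that sees only the reports (Theorem 7). If the reports fail to distinguish even two of the possible numbers, then only a doubly exponentially small fraction of the games does (Theorem 2). For $k=2$ the full reports are exactly what a set-based scheduler sees.

For fixed $k$, Theorem 7 strengthens the connectivity theorem of [JSST23]. The paths to a prescribed equilibrium can all be generated by one rule that does not see the joint strategy. They reach that equilibrium whichever better responses the players choose, and their lengths exceed the Hamming distance by only $o(n)$.

We also measure how much a set-based scheduler lacks when $k\ge3$, by letting it see a random fingerprint of the joint strategy. Theorem 8 gives the sharp threshold for the length of the fingerprint. For $k=3$ it is about $0.69n$ bits.

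Two ingredients come from earlier work. Looking for cycles in many independent two-player subgames is the method used in [JSST23] to show that acyclic games are rare. Linking nearby "good" vertices by many disjoint paths is the method of [MSW21], also used in [JSST23]. The new difficulty is that a scheduler must make the same choice in all the joint strategies that it cannot tell apart. For the negative results we must in addition rule out doubly exponentially many schedulers at once.

## 2 Preliminaries

Let $N:=\{1,\dots,n\}$ be the set of players, each with the strategies $0,\dots,k-1$, where $k\ge2$. Let $S$ be the set of joint strategies and $d$ the Hamming distance on it. We write $\mathrm{Ball}(v,t)$ for the set of $s$ with $d(s,v)\le t$. Joint strategies that differ only in coordinate $i$ are ***$i$-neighbours***. An ***$i$-line*** consists of a joint strategy and its $i$-neighbours.

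A game is ***generic*** if the payoff of each player $i$ is injective on each $i$-line. Let $c_i(s)$ be the number of better responses of player $i$ in $s$. We call
$$c(s):=(c_1(s),\dots,c_n(s))\in C:=\{0,\dots,k-1\}^n$$
the ***count vector*** of $s$. The players in $\mathit{NBR}(s):=\{i\mid c_i(s)>0\}$ are ***unsatisfied*** in $s$. A ***Nash equilibrium*** is a joint strategy with no unsatisfied player.

An ***improvement path*** is a maximal sequence of joint strategies in each step of which one player switches to a better response. It is a ***BR-improvement path*** if all these better responses are best responses.

Everything below depends only on the count vectors. In the ***random game***, the restriction of $c_i$ to each $i$-line is a uniformly random bijection onto $\{0,\dots,k-1\}$, independently for all lines. This is the uniform distribution on generic ordinal games. It also arises from independent payoffs with a common continuous distribution.

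We assume that $n$ is large, and constants may depend on $k$. An event holds ***with high probability*** (w.h.p.) if its probability is $1-e^{-\Omega(n)}$. We use the Chernoff–Hoeffding bounds and the following facts.

**(P1)** No line meets two subsets of $S$ that are at distance at least 2. So events determined by the lines meeting sets $X_1,X_2,\dots$, respectively, are independent if these sets are pairwise at distance at least 2. In particular, if $s$ is given the colour $\sum_i s_i \bmod k$, then the $k^{n-1}$ count vectors of one colour are independent and uniform on $C$.

**(P2)** Revealing the lines through $q$ joint strategies other than $s$ reveals at most $q$ lines through $s$. So it multiplies the probability of each value of $c(s)$ by at most $k^q$.

**(P3)** A Nash equilibrium exists with probability at least $1/2$. Indeed, the number $X$ of equilibria has mean 1. Two neighbours cannot both be equilibria, so $\mathbb E X^2\le2$ by (P1), and $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$.

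## 3 Schedulers

We only need state-based schedulers. So a ***scheduler*** $f$ assigns a player $f(s)\in\mathit{NBR}(s)$ to each non-equilibrium $s$. A path ***respects*** $f$ if each step from $s$ is made by $f(s)$. A game ***respects the scheduler*** $f$ if all improvement paths that respect $f$ are finite. It ***respects the BR-scheduler*** $f$ if this holds for BR-improvement paths, which is a weaker requirement.

A scheduler is ***set-based*** if $f(s)$ depends only on $\mathit{NBR}(s)$. It is ***local*** if $f(s)$ is the first unsatisfied player in a fixed ordering of $N$.

The corresponding classes of games are $\mathit{State}$, $\mathit{Set}$ and $\mathit{Local}$, and for BR-schedulers $\mathit{Set}_{BR}$ and $\mathit{Local}_{BR}$. The class of weakly acyclic games is $\mathit{WA}$. The analogues of $\mathit{FIP}$ and $\mathit{WA}$ for BR-improvement paths are $\mathit{FBRP}$ and $\mathit{BRWA}$. By [AS15], for finite games
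$$\mathit{FIP}\subset \mathit{Local}\subset\mathit{Set}\subset\mathit{Set}_{BR}\subset\mathit{State}\subset\mathit{BRWA}\subset\mathit{WA},$$
$$\mathit{FIP}\subset\mathit{FBRP}\subset\mathit{Local}_{BR}\subset\mathit{Set}_{BR},\qquad \mathit{Local}\subset\mathit{Local}_{BR}.$$

We call a scheduler ***count-based*** if $f(s)=g(c(s))$, where $g:C\setminus\{0\}\to N$ satisfies $c_{g(c)}>0$. Such a function $g$ defines a scheduler in every game on $S$, and we identify the two.

A ***report function*** is a function $\varphi$ on $\{0,\dots,k-1\}$ with $\varphi(x)\ne\varphi(0)$ for $x>0$. A ***$\varphi$-scheduler*** is a count-based scheduler for which $g(c)$ depends only on $(\varphi(c_1),\dots,\varphi(c_n))$. An injective $\varphi$ yields all count-based schedulers, and $\varphi(x)=\min(x,1)$ yields the set-based ones. For $k=2$ these two kinds coincide.

Finally, a scheduler ***steers*** the game to a Nash equilibrium $z$ ***with slack*** $t$ if every improvement path that respects it and starts in a non-equilibrium $s$ ends in $z$ after at most $d(s,z)+t$ steps. The game then respects this scheduler.

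## 4 Short cycles

We first show that a count-based scheduler fixed in advance is very unlikely to avoid cycles of length four. For use in Section 7 we allow extra random input.

Let the labels $h(s)$, $s\in S$, be uniform on $\{1,\dots,M\}$, independent of each other and of the game. Call $(c(s),h(s))$ the ***signal*** of $s$. A ***rule*** is a function $g:\Omega\to N$, where $\Omega\subseteq C\times\{1,\dots,M\}$, such that $c_{g(c,y)}>0$. A ***$g$-cycle*** is a cycle of best response steps in which all signals lie in $\Omega$ and each step is made by the player that $g$ selects.

**Lemma 1.** *Let $g$ be a rule with domain $\Omega$ and let $(c,y)$ be a uniformly random signal. Suppose that for every set $D$ of at most $\log_2(n+1)$ players*
$$\Pr\big((c,y)\in\Omega\text{ and }c_j=0\text{ for all }j\in D\big)\ge\varepsilon .$$
*Then the probability that there is no $g$-cycle is at most $\exp(-k^{n-3}\varepsilon^4/n^8)$.*

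**Proof.** For $i\ne j$ let $\Omega_{ij}$ be the set of signals in $\Omega$ with $g(c,y)=i$ and $c_j=0$, and let $a_{ij}$ be its probability. We first find a pair for which both $a_{ij}$ and $a_{ji}$ are large.

Orient each pair of players so that an arc $i\to j$ implies $a_{ij}\le a_{ji}$. As in every tournament (cf. [Erd63]), there is a set $D$ of at most $\log_2(n+1)$ vertices such that every other vertex has an arc into $D$. To obtain it, repeatedly pick a vertex of largest in-degree and delete it together with its in-neighbours. Each round leaves at most $(m-1)/2$ of $m$ vertices.

If a signal in $\Omega$ vanishes on $D$, then the selected player $i$ is outside $D$. So the signal lies in $\Omega_{ij}$ for some arc $i\to j$ with $j\in D$. Hence $\sum_{i\to j}a_{ij}\ge\varepsilon$, and some arc satisfies $a_{ji}\ge a_{ij}\ge\varepsilon/n^2$.

Fix the strategies of the players other than $i$ and $j$. Let $s^1,\dots,s^4$ be the joint strategies in which $(s_i,s_j)$ equals $(0,0),(1,0),(1,1),(0,1)$, respectively. If their signals form a quadruple in $\Omega_{ij}\times\Omega_{ji}\times\Omega_{ij}\times\Omega_{ji}$, then they form a $g$-cycle.

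Each such quadruple prescribes two distinct counts, one zero and one positive, on each of the four lines containing the sides of this square. It prescribes one count on each of $4(n-2)$ further lines. So it occurs with probability
$$(k(k-1))^{-4}\,k^{-4(n-2)}M^{-4}\ge(k^nM)^{-4}.$$
The square is therefore a $g$-cycle with probability at least $a_{ij}^2a_{ji}^2\ge\varepsilon^4/n^8$.

There are $k^{n-3}$ such squares in which the strategies of the other players sum to 0 modulo $k$. They are pairwise at distance at least 2, so (P1) gives the result. $\square$

**Theorem 2.** *Fix $k\ge2$ and put $\kappa:=9+4\log_2k$. For large $n$, the random game respects any given count-based BR-scheduler with probability at most $\exp(-k^n/n^\kappa)$. Consequently, each of the following events has probability at most $\exp(-k^n/(2n^\kappa))$.*

*(i) The game is in $\mathit{Local}_{BR}$.*

*(ii) The game respects some $\varphi$-scheduler as a BR-scheduler, where $\varphi$ is a given non-injective report function. For $k\ge3$ this covers the event that the game is in $\mathit{Set}_{BR}$.*

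**Proof.** Apply Lemma 1 with $M=1$, with $\Omega$ the set of all nonzero count vectors, and with $\varepsilon=(n+1)^{-\log_2k}-k^{-n}$. This gives the first bound. There are $n!$ local schedulers, and at most $n^{(k-1)^n}$ $\varphi$-schedulers when $\varphi$ is not injective. Both numbers are at most $\exp(k^n/(2n^\kappa))$, so a union bound gives (i) and (ii). $\square$

## 5 Paths of forced steps

For the positive results we route the play through a set $F$ of joint strategies that the scheduler can recognize. Membership in $F$ will depend on the whole game, so we first isolate the local property of $F$ that we need.

A step from $s$ to its $i$-neighbour $s'$ is ***forced*** if $c_i(s)=1$ and $c_i(s')=0$. If player $i$ is selected in $s$, he has to make this step. Each line carries exactly one forced step. Put
$$r:=\lceil\ln\ln n\rceil,\qquad R:=r+7,\qquad \gamma:=\tfrac12\big(1-k(1-e^{-1/k})\big)>0,\qquad \rho:=\frac{\gamma}{2k^2}.$$
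A ball of radius $R$ has at most $(kn)^R=e^{o(n)}$ elements.

Call $U\subseteq C$ ***rich*** if, whenever the values of two coordinates are prescribed, $U$ contains at least a fraction $\gamma$ of the vectors with these values. By averaging, the same then holds for one coordinate.

A random set $F\subseteq S$, defined for each $n$, is ***ample*** if there are a constant $K_0$ and random sets $U_v\subseteq C$, $v\in S$, such that

- each $U_v$ is independent of the lines that meet $\mathrm{Ball}(v,R-1)$;
- w.h.p., for every $v$, the set $U_v$ is rich and at most $K_0$ elements $s$ of $\mathrm{Ball}(v,R)$ satisfy $c(s)\in U_v$ and $s\notin F$.

Given $F$, a joint strategy $s$ is ***good*** if

- **(G1)** at least $\rho n$ players have a forced step from $s$ to an element of $F$;
- **(G2)** at least $\rho n$ players have a forced step from an element of $F$ to $s$;
- **(G3)** the numbers of zeros and of ones in $c(s)$ are both within $\rho n/8$ of $n/k$.

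**Proposition 3.** *Let $F$ be ample. There is a constant $K$ such that w.h.p. the following hold.*

*(i) Every joint strategy has at most $K$ neighbours that are not good.*

*(ii) For every good $u\in F$ and every Nash equilibrium $z$ there is a sequence of at most $d(u,z)+8\lceil n/r\rceil$ forced steps from $u$ to $z$ in which all elements but the last lie in $F$.*

**Proof.** Each estimate below concerns only the lines that meet $\mathrm{Ball}(v,R-1)$ for one centre $v$. We condition on $U_v=U$ for a rich set $U$, which does not change the distribution of these lines. We then call $s$ *open* if $c(s)\in U$. After taking a union bound, we use that w.h.p. all $U_v$ are rich and at most $K_0$ open elements of each ball lie outside $F$.

(i) Fix a constant $m$, a centre $v$, and neighbours $u_1,\dots,u_m$ of $v$ in $m$ distinct directions. For each of the other $n-m$ players $a$, fix an $a$-neighbour $x_{ta}$ of $u_t$.

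With probability at least $\gamma/k^2=2\rho$, the step from $u_t$ to $x_{ta}$ is forced and $x_{ta}$ is open. The same holds for the step from $x_{ta}$ to $u_t$. These events are determined by the lines through $x_{ta}$, so by (P1) they are independent for different $a$.

Say that $u_t$ *fails* if it violates (G3), or if fewer than $\rho n+K_0$ events of one of these two kinds occur. For large $n$ this has probability at most $e^{-\xi n}$, where $\xi>0$ depends only on $k$. The sets consisting of $u_t$ and all $x_{ta}$ are at distance at least 2 for different $t$. So all of $u_1,\dots,u_m$ fail with probability at most $e^{-\xi mn}$.

There are at most $k^n(kn)^m$ choices of $v,u_1,\dots,u_m$. If $\xi m>2\ln k$, then w.h.p. there is no choice in which all $u_t$ fail. A neighbour that does not fail is good. So (i) holds with $K:=km$.

(ii) We need two claims.

**Claim 1.** *W.h.p. every Nash equilibrium satisfies (G2).*

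*Proof.* Take $z$ as the centre. It is an equilibrium with probability $k^{-n}$. Reveal the lines through $z$ and suppose that it is one. Each player $a$ then has a forced step to $z$ from some $a$-neighbour $x_a$.

The other lines through the $x_a$ are distinct and unrevealed. So the $x_a$ are open independently, each with probability at least $\gamma$. Fewer than $\rho n+K_0$ of them are open with probability $e^{-\Omega(n)}$. It remains to sum over $z$. $\square$

**Claim 2.** *W.h.p., whenever $u$ satisfies (G1), $w$ satisfies (G2) and $1\le d(u,w)\le r+4$, there is a sequence of $d(u,w)+4$ forced steps from $u$ to $w$ whose inner elements lie in $F$.*

*Proof.* Take $u$ as the centre and put $q:=d(u,w)$. Let $u=y_0,\dots,y_q=w$ be the shortest path that changes the coordinates in increasing order. Fix disjoint sets $I$ and $J$ of $\lfloor\rho n/3\rfloor$ players each, on which $u$ and $w$ agree. Fix also a strategy $\sigma_a\neq u_a$ for each $a\in I\cup J$. A superscript $a$ will mean that coordinate $a$ is replaced by $\sigma_a$.

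Call $(a,b)\in I\times J$ *successful* if all steps of
$$u^a,\ y_0^{ab},\ y_1^{ab},\ \dots,\ y_q^{ab},\ w^b$$
are forced and all elements of $Y^{ab}:=\{y_0^{ab},\dots,y_q^{ab}\}$ are open.

These $q+2$ steps are made by distinct players, so they are all forced with probability at least $k^{-2(q+2)}$. Their lines determine two coordinates of each $c(y_t^{ab})$. The remaining coordinates come from further lines, all distinct. So $(a,b)$ is successful with probability at least
$$k^{-2(q+2)}\gamma^{q+1}\ge(\gamma/k^2)^R\ge n^{-1/2}.$$

This event is determined by the lines that meet $Y^{ab}\subseteq\mathrm{Ball}(u,R-1)$, and the sets $Y^{ab}$ are pairwise at distance at least 2. Hence the probability that at most $K_0$ pairs are successful is $e^{-\Omega(n^{3/2})}$. There are only $e^{O(n)}$ choices of $u,w,I,J,\sigma$. So w.h.p. every choice has more than $K_0$ successful pairs, and therefore one with $Y^{ab}\subseteq F$.

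By (G1) and (G2) we can choose $I,J,\sigma$ so that all the $u^a$ ($a\in I$) and $w^b$ ($b\in J$) lie in $F$, and the steps from $u$ to $u^a$ and from $w^b$ to $w$ are forced. A successful pair with $Y^{ab}\subseteq F$ then gives the required sequence. $\square$

By (i), every joint strategy has a good neighbour. By (G1) and (i), that neighbour has a good neighbour in $F$. So every joint strategy is within distance 2 of a good element of $F$.

Cut a shortest path from $u$ to $z$ into at most $\lceil n/r\rceil$ pieces of length at most $r$. Replace each inner cut point by a good element of $F$ within distance 2. Now join consecutive distinct points by Claim 2, using Claim 1 for $z$. Each piece becomes longer by at most 8. $\square$

Suppose that (ii) holds and fix an equilibrium $z$. Let $t(s)$ be the least number of forced steps from $s$ to $z$ with all elements but the last in $F$, or $\infty$ if there is no such sequence. Define the ***backbone***
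$$B:=\{s\mid t(s)\le d(s,z)+8\lceil n/r\rceil\}.$$
It contains $z$ and all good elements of $F$, and $B\setminus\{z\}\subseteq F$.

For $s\in B\setminus\{z\}$ let $\mathrm{next}(s)$ be the player who makes the first step of a shortest such sequence. This step lowers $t$ by 1 and lowers the distance to $z$ by at most 1, so it stays in $B$. This gives the following property.

**(P4)** If a scheduler selects $\mathrm{next}(s)$ in each $s\in B\setminus\{z\}$, then it leads from each $s\in B$ to $z$ in at most $d(s,z)+8\lceil n/r\rceil$ steps.

It will remain to lead the play into $B$. A scheduler has little choice where few players are unsatisfied, but such joint strategies are isolated.

**Lemma 4.** *Let $\varepsilon>0$ be a constant and let $E\subseteq C$ be a fixed set with $|E|\le e^{-\varepsilon n}k^n$. There is a constant $\delta\in(0,1/2)$ with the following property. Call $s$ **quiet** if $|\mathit{NBR}(s)|<\delta n$. Then w.h.p. no quiet joint strategy has a neighbour that is quiet or has its count vector in $E$.*

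**Proof.** Let $Q$ be the set of vectors with fewer than $\delta n$ nonzero entries. For small $\delta$ we have $|Q|\le e^{\theta n}$ with $\theta<\min(\varepsilon,\frac12\ln k)$. By (P2) the expected number of offending pairs is at most $k^2n|Q|(|Q|+|E|)k^{-n}=e^{-\Omega(n)}$. $\square$

## 6 Count-based schedulers

In this section $F$ is the set of joint strategies whose count vector is shared with no other joint strategy.

**Lemma 5.** *The set $F$ is ample. Moreover, for some $T=O(n/\log n)$, w.h.p.*

*(i) no count vector belongs to more than $T$ joint strategies;*

*(ii) in each ball of radius $R$, at most three elements share their count vector with another element of that ball.*

**Proof.** (i) By (P1), the probability that some $t$ joint strategies of one colour share a vector is at most $k\cdot k^n\binom{k^{n-1}}{t}k^{-nt}\le k^{n+1}/t!$. For $t=\lceil3n\ln k/\ln n\rceil$ this is $e^{-\Omega(n)}$. Put $T:=kt$.

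(ii) Otherwise some ball contains four distinct elements with $c(s^1)=c(s^2)$ and $c(s^3)=c(s^4)$. By (P2) this has probability at most $k^ne^{o(n)}k^{1-n}k^{3-n}=e^{-\Omega(n)}$.

To prove that $F$ is ample, we first show that w.h.p. the vectors that occur nowhere form a rich set. Let $Q$ be the set of $k^{n-2}$ vectors with two prescribed coordinates. Let $Y$ be the number of vectors in $Q$ that occur in a given colour. By (P1),
$$\mathbb EY=\big(1-(1-k^{-n})^{k^{n-1}}\big)|Q|=(1-e^{-1/k}+o(1))|Q|.$$

The number $Y$ is a function of $k^{n-1}$ independent vectors, and changing one of them changes it by at most 1. So the bounded differences inequality [McD89] gives $\Pr(Y\ge\mathbb EY+x)\le\exp(-2x^2/k^{n-1})$. Take $x=\gamma|Q|/(2k)$ and sum over the $k$ colours. Then w.h.p., for every $Q$, at most $(1-2\gamma+\gamma/2+o(1))|Q|\le(1-\gamma)|Q|$ of its vectors occur.

Now let $U_v$ be the set of vectors that do not occur outside $\mathrm{Ball}(v,R)$. A line that meets $\mathrm{Ball}(v,R-1)$ lies inside $\mathrm{Ball}(v,R)$, so $U_v$ is independent of all such lines. It contains the vectors that occur nowhere, so w.h.p. all $U_v$ are rich.

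Finally, an element $s\notin F$ of $\mathrm{Ball}(v,R)$ with $c(s)\in U_v$ shares its vector with another element of this ball. By (ii) we can take $K_0=3$. $\square$

We shall use the following result of [EL75], in the form given in [AlS16, Lemma 5.1.1].

**Lemma 6 (Local Lemma).** *Consider finitely many events $E_P$, each determined by some of a family of independent random variables. Suppose that there are numbers $x_P\in[0,1)$ such that $\Pr(E_P)\le x_P\prod_{P'}(1-x_{P'})$ for each $P$, where the product is over the other events that share a variable with $E_P$. Then with positive probability none of the events occurs.*

**Theorem 7.** *Fix $k\ge2$. W.h.p. the random game has, for each of its Nash equilibria $z$, a count-based scheduler that steers it to $z$ with slack $O(n/\log\log n)$. For $k=2$ this scheduler is set-based.*

**Proof.** Fix a game that satisfies the conclusions of Proposition 3, of Lemma 4 with $E=\emptyset$, and of Lemma 5. Fix $z$ and its backbone $B$. Let $V$ be the set of good joint strategies outside $F$. Every good joint strategy lies in $V$ or in $B$.

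Call player $i$ *safe* for a vector $c$ if $c_i>0$ and all $i$-neighbours of all joint strategies with vector $c$ are good. Among the players with $c_i>0$, at most $KT=o(n)$ are not safe.

For a vector $c$ that occurs in $V$, let $L(c)$ be the set of safe players with $c_i=1$. By (G3),
$$|L(c)|\ge\Lambda:=(1/k-\rho/4)n.$$

We define $g(c)$ by the first applicable case.

1. If $c=c(s)$ for some $s\in B\setminus\{z\}$, then $g(c):=\mathrm{next}(s)$. This $s$ is unique, since it lies in $F$. In particular $c$ does not occur in $V$.
2. If $c$ occurs in $V$, then $g(c)$ is an element of $L(c)$, to be chosen below.
3. If $c$ has at least $\delta n$ nonzero entries, then $g(c)$ is any safe player.
4. Otherwise $g(c)$ is any player with $c_i>0$.

Put $\ell:=\lceil\ln^2n\rceil$.

**Claim 3.** *The choices in case 2 can be made so that every improvement path that respects $g$ and starts in $V$ enters $B$ within $\ell$ steps.*

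*Proof.* Let $H$ be the directed graph on $V$ whose arcs are the forced steps from $s$ to $s'$ made by players in $L(c(s))$.

By (G3), at most $(1/k+\rho/8)n$ forced steps leave a good joint strategy, and the same bound holds for the forced steps that enter it. By (G1) and (G2), at least $\rho n$ steps of each kind have their other end in $F$, and so outside $V$. Hence all in-degrees and out-degrees of $H$ are at most
$$\Delta:=(1/k-\rho/2)n.$$
The ratio $\lambda:=\Delta/\Lambda$ is a constant smaller than 1.

Call a walk $P=(s^0,\dots,s^q)$ in $H$, with $1\le q\le\ell$, *bad* if the vectors $c(s^0),\dots,c(s^{q-1})$ are distinct, and either $c(s^q)$ is one of them or $q=\ell$. We say that $P$ *uses* these $q$ vectors.

Choose the values $g(c)\in L(c)$ uniformly and independently. For a bad walk $P$ let $E_P$ be the event that $P$ respects $g$. It is determined by the values of $g$ on the vectors that $P$ uses, and $\Pr(E_P)\le\Lambda^{-q}$. Put $x_P:=(\Delta\Lambda)^{-q/2}$.

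We count the bad walks with $q$ steps that use a given vector $c$. There are $q$ choices for the position of $c$ and at most $T$ choices for the joint strategy in that position. Each step backwards or forwards from there can be chosen in at most $\Delta$ ways. If $c(s^q)$ repeats an earlier vector, then by Lemma 5(ii) the last step can be chosen in at most $3q$ ways. Hence
$$\sum_{P\text{ uses }c}x_P\ \le\ \frac{3T}{\Delta}\sum_{q\ge1}q^2\lambda^{q/2}+\ell\,T\lambda^{\ell/2}\ =\ o(1),$$
because $T=o(n)$.

So for large $n$ we have $\prod_{P\text{ uses }c}(1-x_P)\ge\lambda^{1/2}$ for every $c$. For a bad walk with $q$ steps, the right-hand side of the condition in Lemma 6 is then at least $x_P\lambda^{q/2}=\Lambda^{-q}$. So for some choice of $g$ no bad walk respects $g$.

With this choice, every step from $V$ is forced and leads to a good joint strategy, that is, into $V$ or $B$. A path that stayed in $V$ for $\ell$ steps would have a bad walk as a prefix. $\square$

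Now consider an improvement path that respects $g$ and starts in a non-equilibrium $s$. If $s$ is quiet, the next element is not quiet, and in particular is not an equilibrium. In a joint strategy that is neither quiet nor in $B$, case 2 or case 3 applies. The selected player is then safe, so the next element is good.

By Claim 3 the path therefore enters $B$ within $\ell+2$ steps, at distance at most $d(s,z)+\ell+2$ from $z$. By (P4) the slack is at most $2(\ell+2)+8\lceil n/r\rceil$. $\square$

## 7 Set-based schedulers with fingerprints

For $k\ge3$, Theorem 2 shows that a set-based scheduler typically lacks information. We now measure how much, when the extra information takes the form of a random hash of the joint strategy.

Fix $\beta>0$ and put $M:=2^{\lceil\beta n\rceil}$. Give each $s$ a ***fingerprint*** $h(s)\in\{1,\dots,M\}$, chosen uniformly and independently of the other fingerprints and of the game. The ***view*** of $s$ is the pair $(\mathit{NBR}(s),h(s))$. A scheduler is ***view-based*** if its choice in $s$ depends only on the view of $s$. It may be designed with knowledge of the game and of $h$. Put
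$$\beta_k:=3\log_2\frac{1+(k-1)^{4/3}}{k}.$$
In this section constants may also depend on $\beta$.

**Theorem 8.** *Fix $k\ge3$ and $\beta>0$.*

*(i) If $\beta<\beta_k$, then w.h.p. the random game respects no view-based BR-scheduler.*

*(ii) If $\beta>\beta_k$, then w.h.p. the random game has, for each of its Nash equilibria $z$, a view-based scheduler that steers it to $z$ with slack $O(n/\log\log n)$.*

**Proof.** Let
$$\pi_j:=\binom nj\frac{(k-1)^j}{k^n},\qquad \mu_j:=\frac{(k-1)^j}{M}.$$
Here $\pi_j$ is the probability that exactly $j$ players are unsatisfied in a given joint strategy. The number $\mu_j$ is the expected number of joint strategies with a given view $(A,y)$, where $|A|=j$. By the binomial theorem,
$$\sum_{j=0}^n(M\mu_j\pi_j^3)^{1/3}=\sum_{j=0}^n\binom nj\frac{(k-1)^{4j/3}}{k^n}=2^{\beta_kn/3}.\tag{1}$$

(i) Let $j$ be the index of a largest term in (1). Then $\mu_j\pi_j^3=e^{\Omega(n)}$. Also $j=\theta n+O(1)$, where $\theta=(k-1)^{4/3}/(1+(k-1)^{4/3})\in(0,1)$.

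Let $\Omega$ be the set of signals with exactly $j$ nonzero counts. For $|D|\le\log_2(n+1)$, a random signal lies in $\Omega$ and vanishes on $D$ with probability at least
$$\pi_j\Big(\frac{n-j-|D|}{n}\Big)^{|D|}\ge\pi_jn^{-O(1)}.$$

There are $W:=M\binom nj=k^n\pi_j/\mu_j$ views with $j$ unsatisfied players. So the view-based schedulers yield at most $n^W$ rules on $\Omega$. By Lemma 1, the probability that one of these rules has no cycle is at most
$$n^W\exp\big(-k^n\pi_j^4n^{-O(1)}\big)=\exp\big(W(\ln n-\mu_j\pi_j^3n^{-O(1)})\big)\le e^{-W}.$$
Since $W\ge n$, this proves (i).

(ii) By (1) there is a constant $\tau>0$ such that
$$\mu_j\pi_j^3\le e^{-4\tau n}\quad\text{for all }j.\tag{2}$$
Let $j_0:=\lceil(1-1/k+\eta)n\rceil$. By Stirling's formula we can choose the constant $\eta>0$ so small that $\pi_{j_0}\ge e^{-\tau n}$. Then $\mu_j\le\mu_{j_0}\le e^{-\tau n}$ for all $j\le j_0$.

Call a joint strategy or a view *crowded* if it has more than $j_0$ unsatisfied players. A given joint strategy is crowded with probability at most $e^{-2\eta^2n}$. Let $F$ now be the set of joint strategies whose view is shared with no other joint strategy.

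**Claim 4.** *For some constant $K_0$, w.h.p. each non-crowded view belongs to at most $K_0$ joint strategies, and each ball of radius $R$ has at most $K_0$ elements that are crowded or lie outside $F$.*

*Proof.* Let $m$ be a constant. By (P2) the expected numbers of the following three configurations have the stated upper bounds.

- There are $m$ joint strategies with the same non-crowded view. The bound is $k^n(k^me^{-\tau n})^{m-1}$.
- One ball has $m$ crowded elements. The bound is $k^n(e^{o(n)}k^me^{-2\eta^2n})^m$.
- One ball has $m$ elements with distinct non-crowded views, and each of them shares its view with some other element of $S$. These $2m$ joint strategies are distinct, and the bound is $k^n(e^{o(n)}k^{2m}e^{-\tau n})^m$.

For large $m$ all three bounds are $e^{-\Omega(n)}$. If none of the configurations occurs, the claim holds with $K_0:=m^2+m$. $\square$

So $F$ is ample, with $U_v:=C$, and Proposition 3 applies.

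A crowded view can belong to exponentially many joint strategies, but few of them matter. Call a crowded $s$ *tangled* if it lies in a connected set of four joint strategies, each of which has at least $|\mathit{NBR}(s)|$ unsatisfied players.

**Claim 5.** *For some constant $K_1$, w.h.p. no view belongs to more than $K_1$ tangled joint strategies.*

*Proof.* Fix a view with $j>j_0$ unsatisfied players. A *witness* is a connected set of four joint strategies, one of which has this view, while the others have at least $j$ unsatisfied players.

We have $\pi_t\le\pi_j$ for $t\ge j$. So by (P2) and (2), the expected number of witnesses is at most
$$k^n(3kn)^3\cdot k^6\,\frac{\mu_j}{k^n}\,\big((n+1)\pi_j\big)^3\le e^{-\tau n}.$$
By (P1), the probability that there are $m$ witnesses pairwise at distance at least 2 is at most $e^{-\tau mn}$. There are at most $2^nM$ views. So for a large constant $m$, w.h.p. no view has $m$ such witnesses.

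Suppose that a view belonged to more than $mK_0$ tangled joint strategies. By Claim 4, and since $R\ge7$, we could greedily pick $m$ of them pairwise at distance at least 8. Each has a witness within distance 3, and these witnesses are pairwise at distance at least 2. So $K_1:=mK_0$ will do. $\square$

Apply Lemma 4 with $E$ the set of vectors that have more than $j_0$ nonzero entries. Fix a game and fingerprints for which all these conclusions hold. Fix $z$ and its backbone $B$. For a view $(A,y)$ we select a player by the first applicable case.

1. If it is the view of some $s\in B\setminus\{z\}$, select $\mathrm{next}(s)$.
2. If it is crowded, select $i\in A$ such that no tangled joint strategy with this view has a crowded $i$-neighbour. This excludes at most $K_0K_1$ players.
3. If $|A|\ge\delta n$, select $i\in A$ such that all $i$-neighbours of all joint strategies with this view are good and lie in $F$. This excludes at most $K_0(K+K_0)$ players.
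4. Otherwise select any $i\in A$.

No cycle of improvement steps that respects this scheduler consists of crowded joint strategies outside $B$. Indeed, consider a simple such cycle. It has at least four elements, since a shorter one would lie on one line, along which the payoff of the moving player strictly increases. So an element of the cycle with the fewest unsatisfied players is tangled. Its successor is crowded, which contradicts case 2.

Hence consecutive crowded elements outside $B$ on a path that respects the scheduler are distinct. There are at most $K_0$ of them in a row, because $K_0+1$ of them would lie in a ball of radius $K_0\le R$.

By Lemma 4, a step from a crowded joint strategy never leads to a quiet one, and so never to an equilibrium. A step from a quiet one leads to one that is neither quiet nor crowded. From such a joint strategy, unless it is already in $B$, case 3 leads into $B$. So every path from a non-equilibrium joint strategy enters $B$ within $K_0+2$ steps, and (P4) completes the proof. $\square$

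The threshold can be written as $\beta_k=\log_2k-H_{4/3}$, where $H_{4/3}$ is the Rényi entropy of order $4/3$ of the distribution $(1/k,\,1-1/k)$. The order comes from the length four of the shortest cycles.

For $k=3$ we get $\beta_3\approx0.692$. Already for $\beta>2/3$ the numbers $\mu_j$ are exponentially small for all $j$ near $2n/3$, so almost every joint strategy is identified by its view. Thus for $2/3<\beta<\beta_3$ a scheduler can recognize almost every joint strategy and still cannot guarantee termination.

## 8 The classification of typical games

We can now answer the question from the introduction.

**Corollary 9.** *Fix $k\ge2$ and consider the generic weakly acyclic games in which $n$ players have $k$ strategies each. All but a fraction $e^{-\Omega(n)}$ of them lie in $\mathit{Set}\setminus\mathit{Local}_{BR}$ if $k=2$, and in $\mathit{State}\setminus\mathit{Set}_{BR}$ if $k\ge3$. For a report function $\varphi$, the fraction that respects a $\varphi$-scheduler tends to 1 if $\varphi$ is injective, and to 0 otherwise.*

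**Proof.** A weakly acyclic game has a Nash equilibrium. By (P3) and Theorem 7, the random game is weakly acyclic with probability at least $1/2-o(1)$. So conditioning on weak acyclicity multiplies the error probabilities in Theorems 2 and 7 by at most 3. $\square$

Together with the inclusions recalled in Section 3, this determines the limiting density of all nine classes.

| class | $k=2$ | $k\ge3$ |
|---|---|---|
| $\mathit{FIP}$, $\mathit{FBRP}$, $\mathit{Local}$, $\mathit{Local}_{BR}$ | 0 | 0 |
| $\mathit{Set}$, $\mathit{Set}_{BR}$ | 1 | 0 |
| $\mathit{State}$, $\mathit{BRWA}$, $\mathit{WA}$ | 1 | 1 |

*Table 1: Limiting densities among generic weakly acyclic games, for fixed $k$ and $n\to\infty$.*

Apt and Simon showed that in a game that respects a scheduler an equilibrium can be reached in $O(k^n)$ steps. For a typical such game Theorem 7 gives $n+o(n)$ steps.

The count-based scheduler that achieves this cannot be simple. Under any fixed encoding of count-based schedulers by bit strings, at most $\exp(k^n/(2n^\kappa))$ of them have a code shorter than $k^n/(2n^\kappa)$ bits. By Theorem 2, w.h.p. the game respects none of these. So, up to a factor polynomial in $n$, such a scheduler needs a description as long as its full table.
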